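# Sharp Approximation and Generalization Analysis of CNNs on Spheres with Nonuniform Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng, Huang and Zhou proved that convolutional neural networks (CNNs) of depth $J$ approximate the Sobolev space $W_p^r(\mathbb S^{d-1})$ at the rate $J^{-r/(d-1)}$ with respect to the uniform measure. For the same architecture, with $O(J)$ bounded parameters, we find the exact worst-case order of approximation over all measures satisfying a growth condition on spherical caps. Singular measures and discontinuous functions are allowed, and the order is sharp in both the depth and the concentration of the measure. We deduce that empirical risk minimization with a hinge or power loss attains the minimax classification rate under a Tsybakov noise condition. For bounded densities, noise exponent $\theta$ and $M$ samples, this rate is $M^{-\gamma}$ with $\gamma=r(1+\theta)/(2r+d-1+\theta\max\{r,(d-1)/p\})$. Upper and lower bounds agree up to constants when $rp\ne d-1$, and up to logarithms when $rp=d-1$. The proof stores local polynomial coefficients in hash tables that are evaluated by convolutions.**

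***Index Terms*—convolutional neural networks, classification problems, Sobolev spaces on spheres, singular measures, minimax rates.**

## I. Introduction

In binary classification on the sphere $X=\mathbb S^{d-1}$, one observes an independent sample $\{(x_i,y_i)\}_{i=1}^M$ from a distribution $\rho$ on $X\times\{-1,1\}$. The aim is a classifier $\mathcal C$ with small **misclassification error** $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$. Let $\rho_X$ be the marginal distribution and $f_\rho(x)=\mathbb E(y\mid x)$ the regression function. The **Bayes rule** is $f_c=\mathrm{sgn}(f_\rho)$, where $\mathrm{sgn}(0)=1$, and

$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X.\tag{1}$$

The normalized surface measure $\mu$ does not appear in (1). The marginal $\rho_X$ may be singular. Even when it has a bounded density, the difficult instances lie in the small set where $f_\rho$ is close to zero, and conditioning on this set produces a large density. Write $D=d-1$. If $rp>D$, functions in $W_p^r$ can be approximated uniformly and the measure causes no difficulty. If $rp\le D$, the range that allows discontinuous targets, the measure affects the rate. We quantify this effect for the networks of Feng, Huang and Zhou [1].

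Fix $d\ge3$, a filter length $2\le S\le d$ and a parameter bound $R>1$. Let $\sigma(t)=\max\{t,0\}$ and $d_j=d+jS$. A **deep CNN** [2] starts from $h^{(0)}(x)=x$ and computes

$$h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\mathbb R^{d_j},\qquad j=1,\dots,J.\tag{2}$$

Here $(w*v)_i=\sum_kw_{i-k}v_k$, and each filter $w^{(j)}$ is supported in $\{0,\dots,S\}$. As in [1], the middle biases are shared:

$$b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S}.\tag{3}$$

One **downsampling** [3] and two fully connected layers follow. With $\mathcal D_2=\lfloor d_J/d\rfloor$, the output is

$$g(x)=\sum_{i=1}^{\mathcal D_2}c_i\,\sigma\Big(\sum_{k=1}^5\Theta_k\,\sigma\big(h^{(J)}_{id}(x)-\vartheta_k\big)-\vartheta_0\Big)-A.\tag{4}$$

This is the block structure of [1, Appendix A] with its width parameter $N$ equal to $1$. The **hypothesis space** $\mathcal H_J$ consists of the functions (4) with all parameters in $[-R,R]$. It has at most $(3S+3)J+13$ free parameters.

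Throughout, $C,c>0$ and the constants in $O(\cdot)$ depend only on the fixed parameters of the problem. They never depend on the depth, the sample size, the confidence level, the function, the measure, or the quantities $\Lambda$ and $V$ below.

## II. Main Results

### A. Approximation by deep CNNs with respect to general measures

For $0<\kappa\le1$ and $\Lambda\ge1$, let $\mathfrak M(\kappa,\Lambda)$ be the set of Borel measures $\nu$ on $X$ satisfying the **growth condition**

$$\nu(U)\le\Lambda\,\mu(U)^\kappa\quad\text{for every spherical cap }U.\tag{5}$$

Bounded densities correspond to $\kappa=1$, densities in $L_t$ with $t>1$ to $\kappa=1-1/t$, and volume measures of compact $k$-dimensional submanifolds to $\kappa=k/D$. Put

$$\lambda=\frac1\kappa\Big(\frac1p-\frac rD\Big),\qquad \lambda_+=\max\{\lambda,0\},\qquad \alpha=\begin{cases}1/p-\lambda,&rp<D,\\ r/D,&rp\ge D.\end{cases}\tag{6}$$

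Then $\alpha\le r/D$, with equality when $\kappa=1$. The space $W_p^r$ and the pointwise values of its elements are defined in Section III.

*Theorem 1:* Let $r>0$, $1\le p\le s\le\infty$ and $0<\kappa\le1$ satisfy $\lambda<1/s$. Let $J\in\mathbb N$ and $1\le\Lambda\le\exp(J^{1/7})$. For every probability measure $\nu\in\mathfrak M(\kappa,\Lambda)$ and every $f$ with $\|f\|_{W_p^r}\le1$, there is $g\in\mathcal H_J$ such that

$$\|f-g\|_{L_s(\nu)}\le CJ^{-2\alpha}\times\begin{cases}\Lambda^\lambda,&rp<D,\\ \log^5(e\Lambda J^{1-\kappa}),&rp=D,\\ 1,&rp>D.\end{cases}\tag{7}$$

If $rp>D$, the bound holds in the uniform norm.

The case $\nu=\mu$, $\kappa=\Lambda=1$, $s=p$ is the setting of [1, Theorem 1]. There (7) gives $J^{-2r/D}$ for all $r$ and $p$, in place of $J^{-r/D}$. The parameter count is $O(J)$ in place of $O(J^\beta)$, where $\beta=\max\{1,(d+3+r)/(2D)\}$. The next result shows that both exponents in (7) are best possible for $\mathcal H_J$.

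*Theorem 2:* Let $\lambda<1/p$. There are constants $J_0,\Lambda_0$ such that, for all $J\ge J_0$ and $\Lambda\ge\Lambda_0$, some probability measure $\nu\in\mathfrak M(\kappa,\Lambda)$ and some $f$ with $\|f\|_{W_p^r}\le1$ satisfy

$$\inf_{g\in\mathcal H_J}\|f-g\|_{L_1(\nu)}\ge cJ^{-2\alpha}\Lambda^{\lambda_+}.\tag{8}$$

Both theorems are proved in Section III.

### B. Generalization error bounds for classification

Fix $r,p,\kappa$ with $\lambda<1/p$, a noise exponent $\theta\ge0$ and a constant $L\ge1$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **(A1)** There is $f$ with $\|f\|_{W_p^r}\le L$ and $ff_\rho\ge f_\rho^2$ almost everywhere for $\rho_X$.
- **(A2)** If $rp\le D$, then $\rho_X\in\mathfrak M(\kappa,L)$.
- **(A3)** The **Tsybakov noise condition** holds in the form $\rho_X\{|f_\rho|\le t\}\le Lt^\theta$ for all $t>0$.

Condition (A3) is vacuous for $\theta=0$. We use the loss $\phi(t)=(1-t)_+^q$ with any $1\le q<\infty$, and write $f_\rho^\phi$ for the minimizer of $\mathbb E\,\phi(yg(x))$ over measurable $g$. Condition (A1) holds for a suitable $L$ if either $f_\rho$ or $f_\rho^\phi$ lies in $W_p^r$. Indeed, $f_\rho^\phi=f_c$ for $q=1$, and $f_\rho^\phi=\tanh(\operatorname{artanh}(f_\rho)/(q-1))$ for $q>1$.

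Define

$$\gamma=\frac{\alpha(1+\theta)}{1+2\alpha+\theta\max\{\alpha,1/p\}},\qquad \epsilon=M^{-\gamma/(1+\theta)},\qquad J=\Big\lceil\sqrt{M\epsilon^{2+\theta}}\,\Big\rceil.\tag{9}$$

For the hinge loss take $\mathcal H=\mathcal H_J$. For $q>1$ take $\mathcal H=\{g\in\mathcal H_J:\|g\|_\infty\le\epsilon/2\}$. The algorithm is

$$\widehat f_{\mathbf z}\in\arg\min_{g\in\mathcal H}\frac1M\sum_{i=1}^M\phi(y_ig(x_i)).\tag{10}$$

*Theorem 3:* Let $M\ge2$ and $0<\delta<1$.

(i) If $\rho\in\mathcal P$ and $rp\ne D$, then with confidence $1-\delta$,

$$\mathcal R(\mathrm{sgn}(\widehat f_{\mathbf z}))-\mathcal R(f_c)\le CM^{-\gamma}\log\frac2\delta.\tag{11}$$

If $rp=D$, the same holds with the extra factor $(\log M)^{5(1+\theta)}$.

(ii) Let $q>1$, and replace (A3) by

- **(A3′)** $\rho_X\{0<|f_\rho|\le t\}\le Lt^\theta$ for all $t>0$, and the function $f$ in (A1) vanishes almost everywhere on $\{f_\rho=0\}$.

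Then (11) holds if $rp>D$. It holds with the same extra factor if $rp\le D$.

Part (ii) covers the noise condition used in [1], which allows the set $\{f_\rho=0\}$ to have positive mass.

### C. Optimality of the learning rates under noise conditions

*Theorem 4:* If $L$ exceeds a constant depending only on $d,r,p,\kappa$, then every classifier $\widehat{\mathcal C}$ built from $M\ge2$ samples satisfies

$$\sup_{\rho\in\mathcal P}\mathbb E\big[\mathcal R(\widehat{\mathcal C})-\mathcal R(f_c)\big]\ge\frac1{64}M^{-\gamma}.$$

This remains true if (A1) is strengthened to $\|f_\rho\|_{W_p^r}\le L$.

For bounded densities, the minimax exponent is therefore

$$\gamma=\frac{r(1+\theta)}{2r+D+\theta\max\{r,D/p\}}.\tag{12}$$

When $\theta>0$, it changes form at the threshold $rp=D$ of the Sobolev embedding theorem.

### D. Discussion

The doubling of approximation exponents by very deep networks is due to Yarotsky [4]. Siegel [5] proved it for Sobolev and Besov spaces in Lebesgue norms, and Yang [6] extended this to general widths. Nagler [7] obtained sharp rates for Hölder classes with bounded parameters. For CNNs, doubled exponents are known with max-pooling [8] and with repeated downsampling [9].

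The main new content of Theorems 1 and 2 is the dependence on the measure when $rp<D$. A bound in $L_s(\mu)$ says nothing about a singular measure. For a density bounded by $\Lambda$ it gives the factor $\Lambda^{1/s}$, and its hypothesis $1/s>\lambda$ excludes the sharp factor $\Lambda^\lambda$. General measures were treated in [10] under Hölder-type assumptions. The exponent $\alpha$ itself is familiar from the entropy theory of Sobolev embeddings and of traces on fractals [11], [12]. Table I compares the CNN results.

**TABLE I. Approximation by CNNs of depth $J$ on a $D$-dimensional domain**

| Target | Measure | Error |
|---|---|---|
| $W_p^r$, sphere | uniform | $O(J^{-r/D})$ [1] |
| $r$-smooth, cube | Lebesgue | $O((J/\log J)^{-2r/D})$ [8] |
| Besov, cube | Lebesgue | $O(J^{-2r/D})$ [9] |
| $W_p^r$, sphere, $rp\ne D$ | worst case in $\mathfrak M(\kappa,\Lambda)$ | $\asymp J^{-2\alpha}\Lambda^{\lambda_+}$ [Theorems 1, 2] |

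For classification, Audibert and Tsybakov [13] found the minimax exponent $r(1+\theta)/((2+\theta)r+D)$ for Hölder regression functions when the density need not be bounded below. Up to logarithms and for restricted $r$, it is attained by adaptive partitions under Besov regularity with $rp>D$ [14], and by multichannel CNNs under Hölder regularity [15]. For bounded densities and $rp<D$, the sieve bound [13, Theorem 4.2] combined with [11] gives every exponent strictly below (12). Theorems 3 and 4 reach the endpoint without logarithms, prove it optimal, and allow singular marginals.

Table II includes the rates that [1] lists for Sobolev targets. Those rates are derived from an assumed decay of the approximation error, which Theorem 3 does not need. For the hinge loss, the variancing power of [1] corresponding to (A3) is $\tau=\theta/(1+\theta)$.

**TABLE II. Exponents of the excess misclassification error for bounded densities**

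| Loss and target | Exponent in [1] | Theorem 3 |
|---|---|---|
| hinge, $f_c\in W_1^r$, $r<D$ | $\frac r{2\beta D+r(2-\tau)}$ | $\frac r{D+2r(1-\tau)}$ |
| 2-norm, $f_\rho\in W_2^r$ | $\frac r{(\beta+1)D+2r}$ | $\frac r{D+2r}$ |
| 2-norm, $f_\rho\in W_2^r$, noise exponent $\theta$ | $\frac{2r\theta}{(2+\theta)((\beta+1)D+2r)}$ | $\frac{r(1+\theta)}{2r+D+\theta\max\{r,D/2\}}$ |

For example, when $d=3$, $r=1/2$ and $\theta=2$, the last row improves $2/25$ to the optimal value $3/10$.

Our construction uses the multiscale scheme of [5], bit extraction [16] with a Cantor-type code [17], the median device of [18] (see also [5], [7]), and the filter factorization of [2]. We add two ingredients. The first is to keep the large coefficients in Bloom filters [19], which avoids the logarithmic cost of recording their positions. Hashing was used in ReLU networks for a different purpose in [20]. The second is a pair of constant markers, which lets a one-channel CNN simulate a narrow network without intermediate pooling.

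## III. Estimates for Approximation by Deep CNNs

### A. Sobolev spaces and local polynomial expansions

Let $\Delta_{\mathbb S}$ be the Laplace–Beltrami operator and $\|f\|_{W_p^r}=\|(I-\Delta_{\mathbb S})^{r/2}f\|_{L_p(\mu)}$. We use two standard facts, valid for $1\le p\le\infty$; see [1, Lemma 1] and [21].

- The smoothly truncated spherical harmonic expansion $\mathcal L_nf$ is a polynomial of degree at most $2n$. It satisfies $\|\mathcal L_nf\|_p\le C\|f\|_p$ and $\|f-\mathcal L_nf\|_p\le Cn^{-r}\|f\|_{W_p^r}$.
- The operators $x_i\partial_j-x_j\partial_i$ map the spherical polynomials of degree at most $n$ into themselves, with $L_p$ operator norm at most $Cn$.

We define $f(x)=\lim_k\mathcal L_{2^k}f(x)$ where the limit exists, and $f(x)=0$ elsewhere. This changes $f$ only on a $\mu$-null set, and it leaves continuous functions unchanged. Lemma 1 shows that the limit exists almost everywhere for the measures we consider.

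Let $c_0=1/(4\sqrt d)$. Take a smooth partition of unity with $2d$ terms, supported in the caps $\{\pm x_i\ge2c_0\}$. By symmetry it suffices to treat the term $\chi$ supported in $\{x_d\ge2c_0\}$. Put

$$\Omega=\{x\in X:x_d\ge c_0\},\qquad \mathbf y(x)=\tfrac14(x_1+2,\dots,x_D+2)\in[\tfrac14,\tfrac34]^D.$$

Define $F$ on $\mathbb R^D$ by $F(\mathbf y(x))=\chi(x)f(x)$ for $x_d>0$, and $F=0$ elsewhere. We regard functions of $\mathbf y$ also as functions on $\Omega$.

For a shift $\xi\in[0,1/4)^D$, consider the $n_k=2^{kD}$ cubes

$$Q_{k,i}=2^{-k}(i+[0,1)^D)-\xi,\qquad i\in\{0,\dots,2^k-1\}^D.$$

The preimage in $\Omega$ of each cube lies in a cap of radius $C2^{-k}$. Hence, for $\nu\in\mathfrak M(\kappa,\Lambda)$,

$$\|G\|_{L_s(\Omega,\nu)}\le C(\Lambda n_k^{-\kappa})^{1/s}\,\big\|(\sup\nolimits_{Q_{k,i}}|G|)_i\big\|_{\ell_s}.\tag{13}$$

Fix an integer $r_0>\max\{r,D\}$. Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials of degree less than $r_0$ on these cubes. Set $\Pi_{-1}=0$ and $\Delta_k=\Pi_kF-\Pi_{k-1}F$.

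*Lemma 1:* Let $p<\infty$, $\lambda<1/p$ and $\|f\|_{W_p^r}\le1$. On $Q_{k,i}$ we can write

$$\Delta_k(\mathbf y)=\sum_{|\mathbf j|<r_0}c_{k,\mathbf j}(i)\big(2^k(\mathbf y+\xi)-i\big)^{\mathbf j},\qquad \|c_{k,\mathbf j}\|_{\ell_p}\le a_k:=C_0n_k^{\kappa\lambda},\tag{14}$$

where $C_0$ is independent of $\xi$. For every $\nu\in\mathfrak M(\kappa,\Lambda)$, the series $\sum_k\Delta_k$ converges to $F$ almost everywhere on $\Omega$. It converges uniformly if $\lambda<0$.

*Proof:* Define $F_k$ from $\mathcal L_{2^k}f$ in the same way as $F$ from $f$. Then $\|F-F_k\|_p\le C2^{-kr}$. In the chart, $\partial/\partial \mathbf y_j=4x_d^{-1}(x_d\partial_j-x_j\partial_d)$. Applying the second fact above to $\mathcal L_1f$ and to the differences $\mathcal L_{2^k}f-\mathcal L_{2^{k-1}}f$ gives

$$\|F_k\|_{W_p^{r_0}(\mathbb R^D)}\le C2^{k(r_0-r)}.$$

On a cube $Q$ of level $k$, the Bramble–Hilbert lemma and scaling give

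$$\sup_Q|F_k-\Pi_kF|\le Cn_k^{1/p}\Big(2^{-kr_0}\|F_k\|_{W_p^{r_0}(Q)}+\|F_k-F\|_{L_p(Q)}\Big).$$

These suprema therefore have $\ell_p$ norm at most $Cn_k^{1/p-r/D}=Cn_k^{\kappa\lambda}$. It follows that $\|F-\Pi_kF\|_p\le C2^{-kr}$. Equivalence of norms on polynomials now gives (14).

By (13), both $\Delta_k$ and $F_k-\Pi_kF$ have $L_p(\Omega,\nu)$ norm at most $C\Lambda^{1/p}n_k^{\kappa(\lambda-1/p)}$, which is summable in $k$. Thus $\Pi_kF$ and $F_k$ converge almost everywhere to a common limit. By our definition of pointwise values, the limit is $F$. If $\lambda<0$, the uniform norms are summable as well. ∎

### B. Narrow networks and hash tables

It is convenient to describe narrow ReLU networks as **programs**. A program acts on a bounded number of real registers, which initially hold the input and zeros. One register holds the output at the end. Each step is of one of two kinds:

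- applying $\sigma$ to one register, at **cost** $1$;
- applying an affine map with coefficients bounded by $H$, at cost $\log_2(2+H)$.

Costs add under concatenation, and registers can be reused. Maxima, minima and absolute values have bounded cost. The next lemma is proved in Appendix A.

*Lemma 2:* If a program of cost $P\ge1$ computes $g$ on $X$, then $g\in\mathcal H_J$ for all $J\ge CP$. The constant depends only on $d,S,R$ and the number of registers.

We need three known subroutines.

**(P1) Integer parts.** Let $0<\eta\le1$, and let $t\in[0,2^w)$ have fractional part at most $1-\eta$. For $k=w-1,\dots,0$, compute $\beta_k=\min\{1,\sigma((t-2^k+\eta)/\eta)\}$ and replace $t$ by $t-2^k\beta_k$. The $\beta_k$ are the binary digits of the integer part. So $\lfloor t\rfloor$ is computed at cost $O(w(w+\log(1/\eta)))$. In particular, dividing a $w$-bit integer by a power of two, with remainder, costs $O(w^2)$.

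**(P2) Products** [22]. Let $\mathsf T$ be the tent map on $[0,1]$. Then $t-\sum_{j=1}^k4^{-j}\mathsf T^{\circ j}(t)$ differs from $t^2$ by at most $4^{-k-1}$. By scaling and polarization, for $H\ge2$, a product of two numbers in $[-H,H]$ is computed within $1/H$ at cost $O(\log H)$.

**(P3) Tables.** If $b$ is a power of four, any map $\beta:\{0,\dots,b-1\}\to\{0,1\}$ is computed at cost $O(\sqrt b)$. To see this, put $N=\sqrt b$ and write the input as $Ni_1+i_2$ using (P1). Let

$$\omega_j=\sum_{l=0}^{N-1}2\beta(Nj+l)\,3^{-l-1}\in[0,1].$$

First accumulate $\omega=\sum_{j<N}\omega_j\,\sigma(1-|i_1-j|)=\omega_{i_1}$. Then, for $l=0,\dots,N-1$, compute the leading digit $\beta'=\min\{1,\sigma(3\omega-1)\}$, replace $\omega$ by $3\omega-2\beta'$, and add $\sigma(\beta'-|i_2-l|)$ to the output. The differences $i_1-j$ and $i_2-l$ are updated by subtracting one, so each iteration has bounded cost.

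The next lemma implements a Bloom filter [19] with multiply-shift hashing [23]. Its second part uses a cascade of filters, as in [24].

*Lemma 3:* Let $I=\{0,\dots,n-1\}$, let $1\le m\le n$ be real, and let $A\subset I$ satisfy $|A|\le m$. Put $\ell=\log_2(2n)$.

(i) For each $T\in\mathbb N$ there is a random program of cost $O(T(\sqrt m+\ell^2))$ that maps $I$ into $\{0,1\}$. It equals $1$ on $A$. At each point of $I\setminus A$, it equals $1$ with probability at most $2^{-T}$.

(ii) Some program of cost $O(\sqrt m\log(2n/m)+\ell^4)$ computes $\mathbf 1_A$ on $I$ exactly.

*Proof:* (i) Choose a power of four $b\in[4m,16m)$ and a power of two $2^w\in[nb,2nb)$. Draw $a$ uniformly from $\{0,\dots,2^w-1\}$. Put $\mathsf h(i)=\lfloor b\{ai/2^w\}\rfloor$, where the braces denote the fractional part. By (P1), evaluating $\mathsf h$ costs $O(\ell^2)$.

For $i\ne i'$, the number $a(i-i')/2^w$ is uniform modulo $1$ on a cyclic group. The order of this group is a power of two and is at least $2^w/n\ge b$. The equality $\mathsf h(i)=\mathsf h(i')$ forces this number to be at distance less than $1/b$ from an integer, which has probability at most $2/b$. So for $i\notin A$ we have $\mathsf h(i)\in\mathsf h(A)$ with probability at most $2m/b\le1/2$. Store the indicator of $\mathsf h(A)$ by (P3), evaluate it at $\mathsf h(i)$, and take the minimum over $T$ independent copies.

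(ii) Put $A_0=A$ and $m_k=m2^{-k}$. Suppose that $|A_k|\le m_k$ and $m_k\ge1$. Apply (i) to $A_k$ with $T_k=\lceil\log_2(2n/m_k)\rceil$. The expected number of false positives is at most $m_k/2$. Fix a realization $\Phi_k$ whose set $A_{k+1}$ of false positives has at most $m_{k+1}$ elements.

Then $\Phi_k=\mathbf 1_{A_k}+\mathbf 1_{A_{k+1}}$, and $A_k$ is empty once $m_k<1$. Hence $\mathbf 1_A=\sum_k(-1)^k\Phi_k$. Summing $T_k(\sqrt{m_k}+\ell^2)$ over the $O(\ell)$ stages gives the stated cost. ∎

*Lemma 4:* Let $1\le p<\infty$, and let $c\in\mathbb R^I$ satisfy $\|c\|_{\ell_p}\le a$. For a real $m>0$, put

$$\tau=am^{-1/p},\qquad \ell=\log_2(2+n+m+\tau).$$

Let $\tilde c$ be obtained by rounding each entry of $c$ toward zero to a multiple of $\tau$. Then

$$\|c-\tilde c\|_{\ell_s}\le\tau m^{1/s},\qquad p\le s\le\infty.\tag{15}$$

(i) Some program computes $i\mapsto\tilde c_i$ exactly, at cost $O\big(\sqrt{\min\{m,n\}}\,(1+|\log(n/m)|)+\ell^5\big)$.

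(ii) Fix $1\le s_1<\infty$. For each $T\in\mathbb N$ there is a random program $\Phi$ of cost $O(T(\sqrt m+\ell^4))$ with

$$\big(\mathbb E|\Phi(i)-\tilde c_i|^{s_1}\big)^{1/s_1}\le2^{-T}\tau\qquad\text{for all }i\in I.$$

In both cases the outputs on $I$ are bounded by $2\tau m$.

*Proof:* Inequality (15) follows from $\sum_i\min\{|c_i|,\tau\}^s\le\tau^{s-p}a^p=\tau^sm$.

Let $A_j^\pm$ be the set of $i$ such that $\pm c_i>0$ and the $j$th binary digit of $|\tilde c_i|/\tau$ is one. On this set $|c_i|\ge2^j\tau$, so $|A_j^\pm|\le\min\{n,m2^{-j}\}$. Therefore

$$\tilde c=\tau\sum_{1\le2^j\le m}2^j\big(\mathbf 1_{A_j^+}-\mathbf 1_{A_j^-}\big).$$

For (i), apply Lemma 3(ii) to each set. Apart from the polylogarithmic terms, each index with $m2^{-j}\ge n$ costs $O(\sqrt n)$, and the costs of the remaining indices decay geometrically.

For (ii), apply Lemma 3(i) with $\lceil s_1\rceil(2j+2+T)$ repetitions. By Minkowski's inequality, the error is at most $2\tau\sum_{j\ge0}2^j2^{-2j-2-T}=2^{-T}\tau$. The cost is $O\big(\sum_j(j+T)(\sqrt{m2^{-j}}+\ell^2)\big)$, as required. ∎

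### C. Proof of Theorem 1

We prove a stronger statement, which controls two measures at once. This form is needed in Section IV.

*Proposition 1:* Let $r,p,s,\kappa,f$ be as in Theorem 1. Let $V,\Lambda\ge1$, and let $\nu\in\mathfrak M(\kappa,\Lambda)$, not necessarily of mass one. Put

$$\tau_*=V^{-\alpha}\Lambda^{\lambda_+},\qquad \ell_*=\log(e\Lambda V^{1-\kappa}).$$

In each of the following cases, a program of cost $O(\sqrt V+\log^6(2V\Lambda))$ computes a function $g$ with the stated property.

(a) If $\lambda<0$, then $\sup|f-g|\le C\tau_*$.

(b) If $\lambda\ge0$, then $|f-g|\le u+v$ for some $u,v\ge0$ with $\sup u+\|v\|_{L_s(\nu)}\le C\tau_*\ell_*^5$.

(c) Let $\lambda>0$, let $\nu_1$ be any probability measure, and let $1\le s_1<\infty$. Then $|f-g|\le u+v$ for some $u,v\ge0$ with

$$\|u\|_{L_{s_1}(\nu_1)}+\|v\|_{L_s(\nu)}\le C\tau_*.$$

*Proof:* In case (a) we may assume $p<\infty$, since $W_\infty^r\subset W_p^r$ for every finite $p$. We may also take $\kappa=\Lambda=1$ and $s=\infty$, and read $L_\infty(\nu)$ as the uniform norm. Then $\ell_*=1$, and (a) is proved together with (b).

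With this convention, $\tau_*=V^{-1/p}(V\Lambda)^\lambda\ge V^{-r/D}$ in all cases. It suffices to approximate $\chi f$ and to add the programs for the $2d$ charts. Put

$$t_k=\frac{n_k^\kappa}{V\Lambda},\qquad \zeta=\frac12\Big(\frac1s-\lambda\Big)>0.$$

Then $a_k=C_0V^{1/p}\tau_*t_k^\lambda$, and the factor in (13) is $(Vt_k)^{-1/s}$. Hence

$$\|\Delta_k\|_{L_s(\Omega,\nu)}\le CV\tau_*t_k^{-2\zeta}.\tag{16}$$

Choose $K=O(\log(2V\Lambda))$, larger than a sufficiently large constant, with $t_K^{2\zeta}\ge V$. By Lemma 1,

$$\|F-\Pi_KF\|_{L_s(\Omega,\nu)}\le C\tau_*.\tag{17}$$

For $k\le K$ we apply Lemma 4 to each vector $c_{k,\mathbf j}$, with $a=a_k$ and a budget $m=m_k$ chosen below. The rounding step is

$$\tau_k=C_0\tau_*t_k^\lambda(V/m_k)^{1/p}.$$

Let $\widetilde\Delta_k$ be the piecewise polynomial with the rounded coefficients. Let $\widehat\Delta_k$ be the one whose coefficients are the outputs of the programs. All $m_k$ and $\tau_k$ will be at most $2^{CK}$, and we shall use $T=O(K)$. So the polylogarithmic terms in Lemma 4 contribute $O(K^6)$ to the total cost, and we track only the other terms.

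**Step 1: Budgets for (a) and (b).** We use Lemma 4(i), so $\widehat\Delta_k=\widetilde\Delta_k$. There are three ranges of levels.

If $n_k\le V$, take $m_k=n_k(V/n_k)^{p(1+r/D)}$. Then $\tau_k=C_0V^{-r/D}n_k/V$, and the cost is $O(\sqrt{n_k}\log(2V/n_k))$. These quantities sum to $O(\tau_*)$ and $O(\sqrt V)$, respectively.

If $n_k>V$ and $t_k\le1$, take $m_k=V\ell_*^{-4}$. Since $n_k/V=(t_k\Lambda V^{1-\kappa})^{1/\kappa}$, there are $O(\ell_*)$ such levels, and there are none in case (a). Each has $\tau_k\le C\tau_*\ell_*^4$ and cost $O(\sqrt V/\ell_*)$.

If $t_k>1$, take $m_k=V\ell_*^{-4}t_k^{-\zeta}$. The costs are $O(\sqrt V\ell_*^{-2}t_k^{-\zeta/2}(\ell_*+\log t_k))$, and they sum to $O(\sqrt V)$. By (13) and (15),

$$\|\Delta_k-\widetilde\Delta_k\|_{L_s(\Omega,\nu)}\le C\tau_kt_k^{-1/s}\le C\tau_*\ell_*^4\,t_k^{-\zeta}.\tag{18}$$

**Step 2: Budgets for (c).** We use Lemma 4(ii).

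If $t_k\le1$, take $m_k=Vt_k^{\lambda p/2}$ and $T_k=1$. Then $\tau_k=C_0\tau_*t_k^{\lambda/2}$, and these steps sum to $O(\tau_*)$.

If $t_k>1$, take $m_k=Vt_k^{-\zeta}$ and $T_k=\lceil\log_2t_k\rceil$. Then (18) holds without the factor $\ell_*^4$. Since $\lambda+2\zeta\le1$, we also have

$$2^{-T_k}\tau_k\le C\tau_*t_k^{\lambda+\zeta-1}\le C\tau_*t_k^{-\zeta}.$$

The costs $T_k\sqrt{m_k}$ sum to $O(\sqrt V)$. At every point, Minkowski's inequality bounds the $s_1$th moment of $\sum_{k\le K}|\widehat\Delta_k-\widetilde\Delta_k|$ by $(C\tau_*)^{s_1}$. By Fubini's theorem, we can fix the random choices so that this sum has $L_{s_1}(\Omega,\nu_1)$ norm at most $C\tau_*$.

In all three cases, define on $\Omega$

$$u_\xi=\tau_*+\sum_{t_k\le1}|\Delta_k-\widetilde\Delta_k|+\sum_{k\le K}|\widehat\Delta_k-\widetilde\Delta_k|,$$

$$v_\xi=|F-\Pi_KF|+\sum_{t_k>1,\ k\le K}|\Delta_k-\widetilde\Delta_k|.$$

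We have $|\Delta_k-\widetilde\Delta_k|\le C\tau_k$ pointwise. Together with (17) and (18), this shows that $u_\xi$ and $v_\xi$ satisfy the bounds required of $u$ and $v$.

**Step 3: Evaluation.** Let $\eta=1/(2D+1)$, and use the shifts $\xi_l=l\eta2^{-K}(1,\dots,1)$ for $0\le l\le2D$. Call $l$ *good* at $\mathbf y$ if every coordinate of $2^K(\mathbf y+\xi_l)$ has fractional part at most $1-\eta$. Each coordinate excludes at most one $l$, so at least $D+1$ shifts are good at every point.

For a good shift, (P1) computes the index of the cube of level $K$ containing $\mathbf y$. Integer division gives the indices at the lower levels, and a linear map identifies each index with an element of $\{0,\dots,n_k-1\}$. The programs of Steps 1 and 2 return the coefficients, which are at most $2^{CK}$ in modulus. Subroutine (P2) then evaluates the polynomials.

Since $\tau_*\ge2^{-CK}$, an additional cost $O(K^3)$ yields an output $G_l$ within $\tau_*$ of $\sum_{k\le K}\widehat\Delta_k$. Thus $|G_l-F|\le u_{\xi_l}+v_{\xi_l}$ wherever $l$ is good. The median $G$ of $G_0,\dots,G_{2D}$ lies between two good values. Therefore

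$$|G-F|\le\sum_l(u_{\xi_l}+v_{\xi_l})\quad\text{on }\Omega.$$

**Step 4: Restriction to the chart.** Let $P=\Pi_KF$ for the shift $\xi_0$. Since $K$ is large, $P$ vanishes where $c_0\le x_d\le3c_0/2$. Also $\sup|P|\le2^{CK}$. Put

$$Z(x)=2c_0^{-1}(\sup|P|)\,\sigma(x_d-c_0),\qquad g=\max\{-Z,\min\{Z,G\}\}.$$

This costs $O(K)$. Outside $\Omega$ we have $g=0=\chi f$. On $\Omega$ we have $|P|\le Z$, so $|g-P|\le|G-P|$. It follows that $|g-\chi f|\le|G-F|+2v_{\xi_0}$ on $\Omega$, which completes the proof. ∎

*Proof of Theorem 1:* Take $V=cJ^2$ with $c$ small. Since $\log^6(2V\Lambda)=O(J^{6/7})$, Lemma 2 places the function of Proposition 1 in $\mathcal H_J$ for all large $J$. Use (a) if $rp>D$ and (b) if $rp=D$. If $rp<D$, use (c) with $\nu_1=\nu$ and $s_1=s$, which is finite because $1/s>\lambda>0$.

For the finitely many remaining $J$, the number $\Lambda$ is bounded. Summing (16) with $V=1$ shows that $\|f\|_{L_s(\nu)}\le C$, and that $\sup|f|\le C$ if $rp>D$. So $g=0$ suffices. ∎

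### D. Proof of Theorem 2

Let $\mathscr N(\mathcal H_J,\eta)$ be the covering number in the uniform norm. The next lemma is proved in Appendix B.

*Lemma 5:* For $0<\eta\le1$, we have $\log\mathscr N(\mathcal H_J,\eta)\le CJ(J+\log(1/\eta))$.

Both of our lower bounds use small bumps that are placed far apart.

*Lemma 6:* For every $m\in\mathbb N$ and $\Lambda\ge1$, there are smooth functions $0\le\psi_i\le1$, $1\le i\le m$, with disjoint supports in $\{x_d>0\}$, and caps $U_i$ of equal measure on which $\psi_i=1$. They can be chosen so that the normalized restriction $\nu_0$ of $\mu$ to $\bigcup_iU_i$ belongs to $\mathfrak M(\kappa,C_*\Lambda)$, and

$$\Big\|\sum_i\omega_i\psi_i\Big\|_{W_p^r}\le C_*m^\alpha\Lambda^{-\lambda_+}\qquad\text{for all }\omega\in\{-1,1\}^m.$$

The constant $C_*$ depends only on $d,r,p,\kappa$.

*Proof:* If $\lambda\le0$, it suffices to treat $\kappa=\Lambda=1$. For a small $c$, choose $m$ points in $\{x_d\ge1/2\}$ at mutual distances at least $5cm^{-1/D}$. Let $U_i$ be the caps of radius $h=c(m\Lambda)^{-1/(\kappa D)}$ about these points. Let $\psi_i$ be rescaled copies of one radial cutoff, supported in the concentric caps of radius $2h$.

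Put $\mathsf A=I-\Delta_{\mathbb S}$. For each integer $k\ge0$, disjointness of the supports gives

$$\Big\|\mathsf A^k\sum_i\omega_i\psi_i\Big\|_p\le C_kh^{-2k}(mh^D)^{1/p}.$$

For smooth $G$ and $0<a<1$, we have

$$\mathsf A^aG=\frac a{\Gamma(1-a)}\int_0^\infty(G-e^{-t\mathsf A}G)\,t^{-1-a}\,dt.$$

The heat semigroup is contractive on $L_p$, so $\|G-e^{-t\mathsf A}G\|_p\le\min\{2\|G\|_p,t\|\mathsf AG\|_p\}$. Hence $\|\mathsf A^aG\|_p\le C\|G\|_p^{1-a}\|\mathsf AG\|_p^a$. The Sobolev norm is therefore at most $Ch^{-r}(mh^D)^{1/p}\le Cm^{1/p}(m\Lambda)^{-\lambda}$, as claimed.

A cap $U$ of measure $t$ meets at most $C(1+mt)$ of the $U_i$. Each of them contributes at most $m^{-1}\min\{1,Cth^{-D}\}$ to $\nu_0(U)$. If $mt\ge1$, this gives $\nu_0(U)\le Ct\le Ct^\kappa$. Otherwise it gives $\nu_0(U)\le Cm^{-1}(th^{-D})^\kappa\le C\Lambda t^\kappa$. ∎

*Proof of Theorem 2:* By Lemma 5, $\mathcal H_J$ has an $e^{-J}$-net with at most $e^{C_1J^2}$ elements. Take $m=\lceil9C_1J^2\rceil$, and apply Lemma 6 with $\Lambda/C_*$ in place of $\Lambda$. For $t=cm^{-\alpha}\Lambda^{\lambda_+}$, all the functions $f_\omega=t\sum_i\omega_i\psi_i$ lie in the unit ball of $W_p^r$. For large $J$ we have $e^{-J}\le t/8$.

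Suppose that every $f_\omega$ is within $t/8$ of $\mathcal H_J$ in $L_1(\nu_0)$. Then each is within $t/4$ of an element $g$ of the net. Consequently $\omega_i$ differs from the sign of $\int_{U_i}g\,d\mu$ for at most $m/4$ indices. By Hoeffding's inequality, one $g$ serves at most $2^me^{-m/8}$ vectors $\omega$. This forces $C_1J^2\ge m/8$, a contradiction. So (8) holds with $\nu=\nu_0$. ∎

## IV. Generalization Error Bounds

We use a standard oracle inequality, proved in Appendix C. The symbol $\mathbb E_{\mathbf z}$ denotes the sample mean.

*Theorem 5:* Let $b\ge1$ and $a\ge0$. Let $\mathcal G$ be a class of functions $\xi(x,y)$ satisfying

$$|\xi|\le b,\qquad \mathbb E\xi\ge0,\qquad \mathbb E\xi^2\le b(\mathbb E\xi+a).$$

Suppose that $\mathcal G$ contains a uniform $1/M$-net of itself with $\mathscr N$ elements. Then, with confidence $1-\delta$, all $\xi,\xi'\in\mathcal G$ with $\mathbb E_{\mathbf z}\xi\le\mathbb E_{\mathbf z}\xi'$ satisfy

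$$\mathbb E\xi\le3\mathbb E\xi'+2a+\frac{28b}M\log\frac{2\mathscr N}\delta.$$

Since $\max\{\alpha,1/p\}=\alpha+\lambda_+$, the choices (9) give

$$J^2\asymp M\epsilon^{2+\theta}=\epsilon^{-(1+\theta\lambda_+)/\alpha}.\tag{19}$$

In particular, $J$ grows like a positive power of $M$. Put $\tilde\epsilon=\epsilon$ in the cases where Theorem 3 has no logarithmic factor, and $\tilde\epsilon=\epsilon\log^5M$ in the other cases. We write $\operatorname{sign}$ for the sign function with $\operatorname{sign}(0)=0$.

*Lemma 7:* Under the assumptions of Theorem 3 and for large $M$, there is $g_0:X\to[-1,1]$ such that $Bg_0\in\mathcal H_J$ for all $0<B\le1$, and the set $E=\{g_0\ne\operatorname{sign}f_\rho\}$ satisfies

$$\int_E(|f_\rho|+\epsilon)\,d\rho_X\le C\tilde\epsilon^{\,1+\theta}.\tag{20}$$

*Proof:* Apply Proposition 1 to $f/L$ with $V=cJ^2$, and multiply the output by $L$. If $rp>D$, use (a) and set $v=0$. Otherwise take

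$$s=p,\qquad \nu=\epsilon^{-\theta}\rho_X,\qquad \Lambda=L\epsilon^{-\theta}.$$

Use (c) if $rp<D$ and (A3) is assumed, and use (b) in the remaining cases. In (c), take $s_1=\theta+2$ and $d\nu_1=Z^{-1}w\,d\rho_X$, where $w=\max\{|f_\rho|,\epsilon\}^{1-s_1}$. By (A3), the normalizing constant satisfies

$$Z=\int w\,d\rho_X\le\sum_{j\ge0}(2^j\epsilon)^{1-s_1}L(2^{j+1}\epsilon)^\theta\le C\epsilon^{1+\theta-s_1}.$$

By (19), $\tau_*\le C\epsilon$. Let $t=C_2\tilde\epsilon\ge\epsilon$, with $C_2$ a large constant. We obtain $g$ with $|f-g|\le u+v$. In cases (b) and (c) we have $\int v^pd\rho_X\le t^{p+\theta}$. So in all cases

$$\int_{\{v>t/2\}}v\,d\rho_X\le Ct^{1+\theta}.\tag{21}$$

In cases (a) and (b) we have $u\le t/2$. In case (c) we have

$$\int u^{s_1}w\,d\rho_X\le C\epsilon^{s_1}Z\le C\epsilon^{1+\theta}.\tag{22}$$

Let $\psi$ be the odd function that vanishes on $[0,1]$, is linear on $[1,2]$ and equals $1$ on $[2,\infty)$. Put $g_0=\psi(g/t)$. The function $Bg_0$ is computed at cost $O(\sqrt V+\log^6M)$. By Lemma 2, it lies in $\mathcal H_J$ when $c$ is small and $M$ is large. To prove (20), we split $E$ into three parts.

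*The part where $f_\rho=0$.* Under (A3) it has mass at most $Lt^\theta$. Under (A3′) we have $f=0$ and $|g|>t$ there, so $v>t/2$ and (21) applies. In both cases the contribution is $O(t^{1+\theta})$.

*The part where $f_\rho\ne0$ and $|f|\le4t$.* Here $0<|f_\rho|\le4t$ by (A1). The noise condition bounds the contribution by $Ct^{1+\theta}$.

*The part where $f_\rho\ne0$ and $|f|>4t$.* Here the integrand is at most $2|f|$. Also $g\operatorname{sign}f<2t$, so $u+v>|f|/2$. The points with $v>|f|/4$ are covered by (21). At the other points $u>|f|/4$, which can happen only in case (c). There

$$|f|\le(4u)^{s_1}|f|^{1-s_1}\le(4u)^{s_1}w,$$

and (22) applies. ∎

*Proof of Theorem 3:* The excess error is at most one, so we may assume that $M$ is large. By Lemma 5 and (19), both loss classes used below have $1/M$-nets with

$$\frac1M\log\frac{2\mathscr N}\delta\le C\epsilon^{2+\theta}\log\frac2\delta.\tag{23}$$

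**The hinge loss.** Let $\pi$ be the projection onto $[-1,1]$, and put

$$\xi_g=\phi(y\,\pi g(x))-\phi(yf_c(x))=y\,(f_c-\pi g)(x).$$

Then $\mathbb E\xi_g=\int|f_\rho|\,|f_c-\pi g|\,d\rho_X$. By (1), this is at least the excess misclassification error of $\mathrm{sgn}(g)$. Splitting according to whether $|f_\rho|\le\epsilon$ gives

$$\mathbb E\xi_g^2\le4L\epsilon^\theta+2\epsilon^{-1}\mathbb E\xi_g.$$

So Theorem 5 applies with $b=2/\epsilon$ and $a=2L\epsilon^{1+\theta}$. Projection does not increase the hinge loss, and hence $\mathbb E_{\mathbf z}\xi_{\widehat f_{\mathbf z}}\le\mathbb E_{\mathbf z}\xi_{g_0}$. By (20), $\mathbb E\xi_{g_0}\le C\tilde\epsilon^{\,1+\theta}$. Together with (23), this gives $\mathbb E\xi_{\widehat f_{\mathbf z}}\le C\tilde\epsilon^{\,1+\theta}\log(2/\delta)$, as required.

**The case $q>1$.** Put $B=\epsilon/2$ and $\Psi_x(t)=\mathbb E(\phi(yt)\mid x)$. We have $\Psi_x'(0)=-qf_\rho(x)$, and $c\le\Psi_x''\le C$ on $[-1/2,1/2]$. Let $f_B(x)$ minimize $\Psi_x$ on $[-B,B]$, and put $e_x(t)=\Psi_x(t)-\Psi_x(f_B(x))$. For $|t|\le B$, strong convexity and the bound $|\Psi_x'(t)+qf_\rho(x)|\le C\epsilon$ give

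$$c\,(t-f_B(x))^2\le e_x(t)\le C\epsilon\,(|f_\rho(x)|+\epsilon).\tag{24}$$

They also show that $f_B=B\operatorname{sign}f_\rho$ outside the set $\{0<|f_\rho|\le C\epsilon\}$.

Let $\xi_g=\phi(yg(x))-\phi(yf_B(x))$, so that $\mathbb E\xi_g=\int e_x(g(x))\,d\rho_X$. By the left inequality in (24), Theorem 5 applies with $b=C$ and $a=0$. The right inequality, (20) and the noise condition give $\mathbb E\xi_{Bg_0}\le C\epsilon\tilde\epsilon^{\,1+\theta}$. Hence, with confidence $1-\delta$,

$$\mathbb E\xi_{\widehat f_{\mathbf z}}\le C\epsilon\,\tilde\epsilon^{\,1+\theta}\log\frac2\delta.$$

Suppose that $|f_\rho(x)|>\epsilon$ and $tf_\rho(x)\le0$. Convexity gives $\Psi_x(t)\ge\Psi_x(0)$. For a small constant $c_1$, Taylor's formula gives

$$\Psi_x\big(c_1\epsilon\operatorname{sign}f_\rho(x)\big)\le\Psi_x(0)-c\epsilon|f_\rho(x)|.$$

So $e_x(t)\ge c\epsilon|f_\rho(x)|$. By (1), the excess misclassification error is at most $L\epsilon^{1+\theta}+C\epsilon^{-1}\mathbb E\xi_{\widehat f_{\mathbf z}}$. Since $\epsilon^{1+\theta}=M^{-\gamma}$, the theorem follows. ∎

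## V. Optimal Rates under Noise Conditions

We apply Assouad's method, as in [13], to the bumps of Lemma 6. When $rp<D$, concentrating the uncertain instances on small caps lowers the Sobolev norm. This is the reason for the change of exponent in (12).

*Proof of Theorem 4:* Apply Lemma 6 with $m=\lceil M\epsilon^{2+\theta}\rceil$ and $\Lambda=\epsilon^{-\theta}$. Fix a smooth function $0\le\psi_0\le1$ that is supported in $\{x_d<0\}$ and equals $1$ on the cap $\{x_d\le-1/2\}$. Let $\mu_0$ be the uniform distribution on this cap. For $\omega\in\{-1,1\}^m$, define $\rho_\omega$ by

$$\rho_X=\epsilon^\theta\nu_0+(1-\epsilon^\theta)\mu_0,\qquad f_\rho=\psi_0+\epsilon\sum_{i=1}^m\omega_i\psi_i.$$

By Lemma 6 and (19), we have $\|f_\rho\|_{W_p^r}\le C$ and $\rho_X\in\mathfrak M(\kappa,C)$. The set $\{|f_\rho|\le t\}$ has mass $0$ for $t<\epsilon$, and mass $\epsilon^\theta$ for $\epsilon\le t<1$. Thus $\rho_\omega\in\mathcal P$ when $L$ is large.

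Each cap $U_i$ has mass $w=\epsilon^\theta/m\le1/(M\epsilon^2)$. Let $e_i$ be the fraction of $U_i$ on which $\widehat{\mathcal C}\ne\omega_i$. By (1), the excess error is at least $\epsilon w\sum_ie_i$.

If $\omega$ and $\omega'$ differ only in coordinate $i$, the Hellinger affinity of $\rho_\omega$ and $\rho_{\omega'}$ is

$$1-w\big(1-\sqrt{1-\epsilon^2}\big)\ge1-1/M.$$

Le Cam's inequality [25] states that $\int\min\{dP,dP'\}\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$. Applied to the two laws of the sample, it gives

$$\mathbb E_\omega e_i+\mathbb E_{\omega'}e_i\ge\tfrac12(1-1/M)^{2M}\ge\tfrac1{32}.$$

Averaging over $\omega$, the expected excess error is at least $\epsilon wm/64=M^{-\gamma}/64$. ∎

## VI. Conclusion

For $rp\ne d-1$, we have determined the order of approximation of Sobolev balls by the bounded-parameter CNNs (2)–(4), in the worst case over measures satisfying (5). We have also determined the minimax classification rate on $\mathcal P$, and shown that empirical risk minimization over these networks attains it.

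A logarithmic gap remains when $rp=d-1$, and also under (A3′) when $rp<d-1$. Our networks use parameters with a number of digits proportional to $J$, and we do not address the computation of the minimizer (10).

## Appendix A. Structure of the Deep Network

*Proof of Lemma 2:* Let $W\ge d$ be the number of registers.

**Step 1: A normalized narrow network.** Represent a register value $t$ by the pair $(\sigma(t),\sigma(-t))$. Every program step then becomes one ReLU layer. Starting from $u^{(0)}=(x+\mathbf 1)/2\in[0,1]^d$, we obtain at most $P+2$ layers

$$u^{(l)}=\sigma(A_lu^{(l-1)}+b_l)$$

of width at most $2W$. The last layer is $(\sigma(g),\sigma(-g))$.

Let $\gamma_l$ be the maximum of $1$ and the absolute row sums of $(A_l,b_l)$. Divide $A_l$ by $\gamma_l$, and divide $b_l$ by $\gamma_1\cdots\gamma_l$. All absolute row sums are now at most one, and all states have entries in $[0,1]$. The output has been divided by $\prod_l\gamma_l\le C^P$.

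**Step 2: One layer as one long convolution.** Put $W_0=2W+1$ and $z_0=d(2W_0+1)$. A state $u\in[0,1]^n$ is *encoded with spacing* $z\in\{1,z_0\}$ by any translate of the sequence $v$ with

$$v_{iz}=u_i\quad(0\le i\le n+1),\qquad u_0=u_{n+1}=1,$$

and with all other entries zero. We call the two end entries *markers*.

The first CNN layer encodes $u^{(0)}$ with spacing one. Its filter has $w_1=1/2$ and no other nonzero entry. Its bias is $-1$ at positions $1$ and $d+2$, is $-1/2$ between them, and is zero elsewhere. This bias satisfies (3).

Suppose that $v$ encodes the current state with spacing $z$, and that the next state has $n'$ entries. We encode the next state with the other spacing $z'$. Note that

$$iz+i'z'=0,\quad |i|,|i'|\le2W_0\quad\Longrightarrow\quad i=i'=0.\tag{25}$$

Let $U$ be a matrix with entries in $[-1,1]$ that maps $(1,u,1)$ to $(1,A_lu+b_l,1)$. Put $T=2W_0z_0$ and

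$$G=\{i'z'-iz:\ 0\le i\le n+1,\ 0\le i'\le n'+1\}\subset[-T/2,T/2].$$

Define a filter $\mathsf w$ on $G$ by $\mathsf w_{i'z'-iz}=U_{i'i}$. This is unambiguous by (25). Set $\mathsf w_k=-(W_0+1)$ for $k\in[-T,T]\setminus G$, and $\mathsf w_k=0$ for $|k|>T$.

At a target position $k=i'z'$, the sum $(\mathsf w*v)_k=\sum_i\mathsf w_{k-iz}u_i$ is the required entry of $U(1,u,1)^{\mathsf T}$. We claim that the sum is nonpositive at every other position $k$. This is clear if no $k-iz$ belongs to $G$.

Otherwise, both $k$ and $k-(n+1)z$ lie in $[-T,T]$. They cannot both lie in $G$. Indeed, suppose that $k=i_1'z'-i_1z$ and $k-(n+1)z=i_2'z'-i_2z$. Then (25) gives $i_2-i_1=n+1$. Hence $i_1=0$, and $k$ is a target position. So one of the markers contributes $-(W_0+1)$, while all other terms together contribute at most $W_0$. This proves the claim, and $\sigma(\mathsf w*v)$ encodes the next state.

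**Step 3: Short filters.** Translate $\mathsf w$ to $\{0,\dots,2T\}$. The leading coefficient of its generating polynomial has maximal modulus, so all roots have modulus at most two. Factoring into real quadratics, as in [2], gives

$$\mathsf w=\mathsf w^{(T)}*\dots*\mathsf w^{(1)},$$

where the factors are supported in $\{0,1,2\}$ and have entries bounded by a constant.

Let the constant $H$ bound all partial convolutions $v^{(t)}=\mathsf w^{(t)}*\dots*\mathsf w^{(1)}*v$. Put $H_0=H_T=0$, and $H_t=H$ for $0<t<T$. In the $t$th of these layers, use the bias

$$H_{t-1}\,\mathsf w^{(t)}*\mathbf 1-H_t\mathbf 1,$$

where the two vectors of ones have the input width and the output width, respectively. The middle entries of $\mathsf w^{(t)}*\mathbf 1$ are equal, so (3) holds. By induction, the layer outputs $v^{(t)}+H\mathbf 1$ for $t<T$, and it outputs $\sigma(\mathsf w*v)$ for $t=T$.

**Step 4: Output and parameter bounds.** After adding an identity layer to the narrow network if necessary, the final spacing is $z_0$, which is a multiple of $d$. Fewer than $d$ unit shifts move the two output entries to positions divisible by $d$. So far we have used $O(P)$ CNN layers, with parameters bounded by a constant $C_3\ge1$.

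Divide every filter by $C_3$, and divide the $j$th bias by $C_3^j$. All parameters now lie in $[-1,1]$, and $h^{(j)}$ has been divided by $C_3^j$. The two output entries equal $\sigma(\pm g)$ divided by a number between $1$ and $C^P$.

A further $O(P)$ layers restore the scale, each with zero bias and a single filter entry $w_0\in[1,R]$. Identity filters fill the remaining depth. Finally, in (4), take $\Theta=(1,0,0,0,0)$, all $\vartheta_k=0$ and $A=0$. Take $c_i=1$ and $c_i=-1$ at the two output positions, and $c_i=0$ elsewhere. The output is $\sigma(g)-\sigma(-g)=g$. ∎

## Appendix B. Bounding the Covering Numbers

*Proof of Lemma 5:* We argue as in [1, Appendix B]. From (2) we have $\|h^{(j)}\|_\infty\le(S+1)R\|h^{(j-1)}\|_\infty+R$, so $\|h^{(j)}\|_\infty\le C^j$. If two parameter vectors differ by at most $\eta'$ in every coordinate, then

$$\|h^{(j)}-\tilde h^{(j)}\|_\infty\le(S+1)R\,\|h^{(j-1)}-\tilde h^{(j-1)}\|_\infty+\big((S+1)C^{j-1}+1\big)\eta'.$$

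By induction and (4), the outputs differ by at most $C_4^J\eta'$. A grid of mesh $\eta C_4^{-J}$ in the $O(J)$ free parameters therefore gives an $\eta$-net of the stated size. ∎

## Appendix C. Proof of Theorem 5

Put $t=\log(2\mathscr N/\delta)$. By Bernstein's inequality and a union bound, with confidence $1-\delta$ every element $\xi$ of the net satisfies

$$|\mathbb E_{\mathbf z}\xi-\mathbb E\xi|\le\sqrt{\frac{2b(\mathbb E\xi+a)t}M}+\frac{4bt}{3M}\le\frac{\mathbb E\xi+a}2+\frac{3bt}M.$$

Passing from the net to all of $\mathcal G$ adds at most $5/(2M)\le4bt/M$ to the right side. So if $\mathbb E_{\mathbf z}\xi\le\mathbb E_{\mathbf z}\xi'$, then

$$\frac12\mathbb E\xi\le\mathbb E_{\mathbf z}\xi'+\frac a2+\frac{7bt}M\le\frac32\mathbb E\xi'+a+\frac{14bt}M.$$

Multiplying by two proves the theorem. ∎
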